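# Linear-Size Graph Reduction for Convex Clustering under Every Finite ℓ_q Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of Graph-based Convex Clustering (GCC) grows with the number of edges in its ℓ_q fused regularizer. We ask how many edges are needed if the graph is reduced once, before any data are seen. For every finite $q\ge1$, we prove that every weighted graph on $n$ vertices has a reweighted subgraph with $(q/\varepsilon)^{O(q)}n$ edges that preserves the regularizer within a factor $1\pm\varepsilon$ in all dimensions. This one subgraph approximates the whole clusterpath of every data set. The same theorem gives linear-size sparsifiers for graph $q$-Laplacians with $q>2$. An exponent linear in $q$ is necessary, and for $q=\infty$ and small $\varepsilon$ a quadratic number of edges can be necessary. The linear bound is an existence result. For $2\le q<\infty$ and polynomially bounded integer weights, we also give a nearly linear time construction with $(\log n/\varepsilon)^{O(q)}n$ edges.

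## Introduction

Convex clustering assigns a center to each of $n$ points in $\mathbb R^p$ and penalizes the ℓ_q distances between centers along the edges of a graph (Hocking et al. 2011). The graph affects both the statistical quality of the solution (Rosen and Xu 2026) and the cost of computing it. Trees are cheap to work with, while general graphs can have quadratically many edges.

Han and Zhang (2016) proposed to shrink the graph before calling a solver. Their rules contract edges predicted to be fused, exactly on trees and inexactly on cyclic graphs. Adaptive sieving (Yuan et al. 2021) has a similar aim. These methods are rerun for each data set and regularization parameter, and their savings depend on how many edges are fused. This leaves a basic question: can every graph be replaced, once and for all, by one that is only a constant factor larger than a tree?

If edges may be deleted and reweighted, the answer is known for $1\le q\le2$. These norms embed in $L_1$, so the theorem of Batson, Spielman, and Srivastava (2012) gives $O(n/\varepsilon^2)$ edges. For $q>2$ the embedding fails, and the known results are much weaker:

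- Sparsifying general sums of norms leaves $np\,\varepsilon^{-2}$ edges up to logarithmic factors (Jambulapati et al. 2023), which gives nothing when $p\ge n$.
- For sums of $q$th powers, subspace embeddings need about $n^{q/2}$ terms (Bourgain, Lindenstrauss, and Milman 1989), which gives nothing when $q\ge4$.
- Spanner constructions have a distortion that grows with $n$ (Adil et al. 2021).

In this paper, we show that linearly many edges suffice for every finite $q$, with no dependence on $p$ and no logarithmic factor. The proof compresses the list of edge lengths of an arbitrary configuration in ℓ_q into a short description. It rests on a structural fact: at every accuracy, the projection onto the cut space of a graph splits into a part with small entry sum and a part with small nuclear norm, with bounds per edge that do not depend on $n$.

## Overview on The GCC Method

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $n$ vertices, $m$ edges and positive weights $w_{ij}$. For $A\in\mathbb R^{n\times p}$ with rows $\alpha_i$, define

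$$\Omega_{q,s}(A)=\sum_{(i,j)\in\mathcal E}w_{ij}\|\alpha_i-\alpha_j\|_q^s,\qquad \Omega_q=\Omega_{q,1}.$$

Given data $X\in\mathbb R^{n\times p}$, the GCC method computes

$$A(\lambda)=\arg\min_A\ \tfrac12\|A-X\|_F^2+\lambda\,\Omega_q(A).\tag{1}$$

The curve $\lambda\mapsto A(\lambda)$ is the clusterpath, and $\lambda_{\max}$ is the least $\lambda$ at which all its rows coincide. The case $s=q$, $p=1$ of $\Omega_{q,s}$ is the energy of the graph $q$-Laplacian.

Throughout, $0<\varepsilon\le1/2$, and $c,C$ denote positive absolute constants. We write $Y_e$ for row $e$ of a matrix $Y$, and $\|\cdot\|_*$ for the nuclear norm.

**Definition 1.** An *$\varepsilon$-reduction* for $\Omega_{q,s}$ is a choice of weights $w'_e\ge0$ on $\mathcal E$ whose regularizer satisfies

$$(1-\varepsilon)\,\Omega_{q,s}(A)\le\Omega'_{q,s}(A)\le(1+\varepsilon)\,\Omega_{q,s}(A)$$

for every $p$ and every $A\in\mathbb R^{n\times p}$. Its edges are those with $w'_e>0$.

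**Lemma 1.** *Let $\mathcal G$ be connected, and let primes refer to an $\varepsilon$-reduction for $\Omega_q$. Let every row of $\bar X$ be the mean row of $X$. Then*

$$\sup_{\lambda\ge0}\|A'(\lambda)-A(\lambda)\|_F^2\le\varepsilon\|X-\bar X\|_F^2,\qquad \frac{\lambda_{\max}}{1+\varepsilon}\le\lambda'_{\max}\le\frac{\lambda_{\max}}{1-\varepsilon}.$$

A reduction therefore preserves the centers approximately along the entire path. It need not preserve the exact partition at a given $\lambda$. All proofs are in the supplementary material below.

## Graph Reduction for The GCC Model

Fix $1\le s\le q<\infty$. Let $D\in\mathbb R^{m\times n}$ be the incidence matrix whose row for $e=(i,j)$ has entries $\pm w_e^{1/s}$ in columns $i,j$. Then $\Omega_{q,s}(A)=\sum_e\|(DA)_e\|_q^s$.

### From Coverings to Edge Elimination

Let $\mathcal K$ be the set of vectors $u\in\mathbb R^m$ with $\|u\|_1\le m$ that have the form

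$$u_e=\sum_j\|(DA^j)_e\|_q^s\tag{2}$$

for finitely many matrices $A^j$ of arbitrary widths. This set is convex and contains $0$.

**Lemma 2.** *If $\mathcal K$ is covered by at most $e^{m/100}$ closed ℓ₁ balls of radius $2\beta m$, then there is a $64\beta$-reduction with at most $7m/8$ edges.*

The proof adapts the projection method of Rothvoss (2017). Sparsification by repeated partial coloring follows Reis and Rothvoss (2020; 2026). It remains to construct the covering.

### Splitting The Projection

Let $\Pi$ be the orthogonal projection onto the column space of $D$.

**Theorem 1.** *For every weighted graph and every $\eta\in(0,1)$, we can write $\Pi=S+R$ with*

$$\sum_{e,f}|S_{ef}|\le8m\log(1/\eta),\qquad\|R\|_*\le8\eta m.$$

Schild, Rao, and Srivastava (2018) proved $\sum_{e,f}|\Pi_{ef}|=O(m\log^2n)$, which is known as localization of electrical flows. Gurel-Gurevich, Nachmias, and Sachdeva (2026) improved this to $O(m\log n)$. We use their heat kernel and entropy approach, and truncate the kernel to remove the dependence on $n$.

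### Covering Construction

We need two elementary tools. Let $\psi_b(x)=\operatorname{sign}(x)(|x|-b)_+$ act entrywise. A *hash matrix* $H\in\mathbb R^{p\times B}$ has independent rows, each containing one random sign in a uniformly random position (Charikar, Chen, and Farach-Colton 2002).

**Lemma 3.** *For $R\in\mathbb R^{m\times m}$, the set $\{RZ:Z\in\mathbb R^{m\times B},\ \|Z\|_F\le\rho\}$ has a Frobenius $\delta$-net whose size has logarithm at most $6B\rho\|R\|_*/\delta$. If this bound is below $3$, the net can be $\{0\}$.*

**Lemma 4.** *Let $0<b\le1\le\rho$, $\|y\|_2\le\rho$ and $B\ge(2\rho/b)^{30}$. With probability at least $1-b$,*

$$\|\psi_b(yH)-\psi_b(y)H\|_1\le b\quad\text{and}\quad\|\psi_b(y)H\|_\infty=\|\psi_b(y)\|_\infty.$$

For $r>2$, a unit vector of ℓ_r can have arbitrarily large Euclidean norm, so Lemma 4 does not apply to it directly. We therefore sort the entries by magnitude and use a different splitting of $\Pi$ for each magnitude. On small entries, the part $S$ has little effect and the part $R$ is cheap to describe. This gives the main compression result.

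**Theorem 2.** *Let $r\ge2$ and $0<\delta\le1/r$. There is a set $\mathcal N\subset[0,\infty)^m$ with*

$$\log|\mathcal N|\le\delta^{-Cr}n+\delta m$$

*and the following property. Whenever $Y=DA$, of any width, satisfies $\max_e\|Y_e\|_r\le1$, some $v\in\mathcal N$ satisfies $\big|v_e-\|Y_e\|_\infty\big|\le\delta$ for all but $\delta m$ edges.*

To pass from maxima to ℓ_q norms, we use exponential scaling (Andoni 2017).

**Lemma 5.** *Let $\hat y_k=y_k\xi_k^{-1/q}$, where the $\xi_k$ are independent standard exponential variables. For $t>0$,*

$$\Pr(\|\hat y\|_\infty\le t)=e^{-\|y\|_q^q/t^q},\qquad\Pr(\|\hat y\|_{2q}>t)\le2\|y\|_q^q/t^q.$$

**Theorem 3.** *There are absolute constants $c_0,C_0$ such that, if $0<\beta\le c_0/q$ and $m\ge\beta^{-C_0q}n$, then $\mathcal K$ is covered by at most $e^{m/100}$ closed ℓ₁ balls of radius $2\beta m$.*

### The Linear-Size Reduction

Repeated use of Theorem 3 and Lemma 2 gives our main result.

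**Theorem 4.** *Let $1\le s\le q<\infty$. Every weighted graph on $n$ vertices has an $\varepsilon$-reduction for $\Omega_{q,s}$ with at most*

$$(q/\varepsilon)^{Cq}\,n$$

*edges. When $s=1$, the same weights are an $\varepsilon$-reduction for $\Omega_r$ for every $r\in[1,q]$.*

Some remarks on Theorem 4: (1) The reduced graph does not depend on $X$, $p$, $\lambda$ or the solver, and its size bound does not depend on the range of the weights. Contraction rules can still be applied to the reduced problem. (2) The case $s=q$ gives linear-size sparsifiers for every graph $q$-Laplacian. (3) The graph structure is essential. For $q>2$, a general $n$-dimensional subspace of $L_q$ can require order $n^{q/2}$ coordinates.

## Limits of Graph Reduction

**Theorem 5.** *Let $1\le q\le\infty$ and $\varepsilon<1/400$. Every $\varepsilon$-reduction for $\Omega_q$ of the complete graph with unit weights has at least*

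$$\min\Big\{\frac{n(n-1)}{256},\ \frac n4\,(400\varepsilon)^{-q}\Big\}$$

*edges, where the second term is infinite for $q=\infty$.*

For finite $q$, $\varepsilon\le\min\{1/q,400^{-2}\}$ and large $n$, the worst-case number of edges per vertex is thus $\varepsilon^{-\Theta(q)}$. Linear-size reductions exist for all graphs and accuracies if and only if $q<\infty$.

## Fast Graph Reduction

Theorem 4 does not provide an efficient algorithm. If logarithmic factors are acceptable, it suffices to sample inside expanders, following the scheme of Spielman and Teng (2011).

**Lemma 6.** *Let $2\le q<\infty$ and $0<\eta\le1/4$. In an unweighted multigraph with at most $n$ vertices and degrees $d_i$, let $\mathcal E_0$ contain the edges whose endpoints both have degree at least $\Delta=\eta^{-Cq}\log n$. For independent random signs $\sigma_{ij}$, with probability at least $1-n^{-10}$,*

$$\Big|\sum_{(i,j)\in\mathcal E_0}\sigma_{ij}\|\alpha_i-\alpha_j\|_q\Big|\le30\eta\sum_id_i\|\alpha_i\|_q\quad\text{for all }p\text{ and }A.$$

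**Theorem 6.** *Let $2\le q<\infty$, and let the weights be integers bounded by $n^{O(1)}$. A randomized algorithm running in time $(m+n)\log^{O(1)}n$ returns, with high probability, an $\varepsilon$-reduction for $\Omega_q$ with $(\log n/\varepsilon)^{O(q)}n$ edges.*

## Conclusion and Future Work

For every finite $q$ and fixed accuracy, the graph of a GCC model can be replaced by a subgraph of linear size that serves all data sets, dimensions and regularization parameters. For $q=\infty$ this is impossible in general. Two questions remain open: whether the linear-size subgraph can be found in polynomial time for $q>2$, and whether the exponent $Cq$ can be lowered to $\max\{2,q\}$.

## Supplementary Material

### Proof of Lemma 1

By translation, assume $\bar X=0$. Write $A=A(\lambda)$ and $A'=A'(\lambda)$. Adding the strong convexity inequalities of the two objectives gives

$$\|A-A'\|_F^2\le\lambda(\Omega_q-\Omega_q')(A')+\lambda(\Omega_q'-\Omega_q)(A)\le\varepsilon\lambda\big(\Omega_q(A)+\Omega_q(A')\big).$$

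Optimality under rescaling of $A$ gives $\lambda\Omega_q(A)=\langle X-A,A\rangle\le\|X\|_F^2/4$. Likewise, $\lambda\Omega_q(A')\le2\lambda\Omega'_q(A')\le\|X\|_F^2/2$. This proves the first claim.

There is a single cluster exactly when $0$ is optimal, that is, when $\langle X,A\rangle\le\lambda\Omega_q(A)$ for all $A$. This proves the second claim. ∎

### Proof of Lemma 2

Let $\mathcal L$ be the closure of $(\mathcal K-\mathcal K)/(32\beta)$. It is compact, convex and symmetric, and it has an ℓ₁ net of radius $m/8$ with at most $e^{m/50}$ points.

For a fixed net point $\hat u$ and a uniform $g\in\{\pm1\}^m$, Hoeffding's inequality gives

$$\Pr\big(\#\{e:g_e\hat u_e>0\}>5m/8\big)\le e^{-m/32}.$$

Fix a $g$ for which this event occurs at no net point. Put $h(\sigma)=\max_{u\in\mathcal L}\langle\sigma,u\rangle$, and let $\sigma$ minimize $\frac12\|\sigma-2g\|_2^2+h(\sigma)$ over $[-1,1]^m$. Comparison with $0$ shows that $h(\sigma)\le2m$.

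By the optimality conditions, there is a $u\in\mathcal L$ such that $\sigma$ equals $2g-u$ clipped to $[-1,1]^m$. Hence $\sigma_e\ne g_e$ implies $g_eu_e>1$. If $\hat u$ is the net point nearest to $u$, each such edge has $g_e\hat u_e>0$ or $|u_e-\hat u_e|>1$. There are at most $5m/8+m/8$ such edges.

So at least $m/4$ entries of $\sigma$ are $\pm1$. After replacing $\sigma$ by $-\sigma$ if necessary, at least $m/8$ entries are $-1$. Set $w'_e=(1+\sigma_e)w_e$. Since $|\langle\sigma,u\rangle|\le64\beta m$ on $\mathcal K$, homogeneity shows that this is a $64\beta$-reduction. ∎

### Proof of Theorem 1

Discard isolated vertices. Let $\mu_i\ge1$ be the *number* of edges at $i$, and put $M=\operatorname{diag}(\mu)$. The matrix

$$P_t=\exp(-tM^{-1}D^TD)\,M^{-1}$$

is symmetric. Its column $h=h_t^z$ solves the heat equation $M\dot h=-D^TDh$ with $h_0=\mathbf 1_z/\mu_z$. Thus $h\ge0$ and $\sum_i\mu_ih_i=1$.

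Let $\nu$ be the measure $2\mu_z\,dt$ on pairs $(z,t)$ with $t>0$, and put $g=Dh$. With $L=DM^{-1}D^T$, we have $P_tMP_t=P_{2t}$ and $DP_{2t}D^T=Le^{-2tL}$. Therefore

$$\int gg^T\,d\nu=\int_0^\infty2Le^{-2tL}\,dt=\Pi.\tag{3}$$

Let $\phi$ be continuous, nonnegative and nondecreasing, and put $F(x)=\int_0^x\phi$. Then

$$\frac d{dt}\sum_i\mu_iF(h_i)=-\langle g,D\phi(h)\rangle.$$

The sum is nonnegative and starts at $\mu_zF(1/\mu_z)\le\phi(1)$. Since $\sum_z2\mu_z=4m$,

$$\int\langle g,D\phi(h)\rangle\,d\nu\le4m\,\phi(1).\tag{4}$$

Split $g=g'+g''$, where $g'=D\max(h,\eta^2)$ and $g''=D\min(h,\eta^2)$. Define $S=\int g'g'^T\,d\nu$ and $R=\Pi-S$.

*The bound on $S$.* Take $\phi(x)=\log\max(x/\eta^2,1)$. The inequality $a-b\le a\log(a/b)$ for $a\ge b>0$ gives, on every edge $e=(i,j)$,

$$(g'_e)^2\le(h_i+h_j)\,g_e\,(D\phi(h))_e.$$

Since $\sum_{(i,j)\in\mathcal E}(h_i+h_j)=1$, the Cauchy–Schwarz inequality gives $\|g'\|_1^2\le\langle g,D\phi(h)\rangle$. By (4),

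$$\sum_{e,f}|S_{ef}|\le\int\|g'\|_1^2\,d\nu\le8m\log(1/\eta).$$

*The bound on $R$.* Take $\phi(x)=\min(x,\eta^2)$. Since $\|g''\|_2^2\le\langle g,g''\rangle$, inequality (4) gives $\int\|g''\|_2^2\,d\nu\le4m\eta^2$. By (3), $\int\|g\|_2^2\,d\nu=\operatorname{tr}\Pi\le m$. Now

$$R=\int\big(gg''^T+g''g^T-g''g''^T\big)\,d\nu,$$

so $\|R\|_*\le2\sqrt m\sqrt{4m\eta^2}+4m\eta^2\le8\eta m$. ∎

### Proof of Lemma 3

The set is an ellipsoid with semiaxes $\rho\sigma_j$, each repeated $B$ times, where the $\sigma_j$ are the singular values of $R$. Discarding the semiaxes shorter than $\delta/2$ moves each point by at most $\delta/2$.

The remaining ellipsoid contains the ball of radius $\delta/2$ in its span. By a volume comparison, a maximal $\delta/2$-separated subset has at most $\prod_j(6\rho\sigma_j/\delta)^B$ points, with the product over the remaining $j$. Now use $\log x\le x$. Each remaining $j$ contributes at least $3$ to the stated bound, which gives the last claim. ∎

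### Proof of Lemma 4

Put $\kappa=b^3/(4\rho^2)$, $\gamma=b\kappa^2/(2\rho)$ and $J=\{k:|y_k|\ge\gamma\}$. Then $|J|\le\rho^2/\gamma^2$, so two members of $J$ share a position with probability at most $|J|^2/B\le b/4$.

Let $y'$ be the part of $y$ outside $J$. Expanding the fourth moment gives

$$\mathbb E\|y'H\|_4^4\le\gamma^2\rho^2+3\rho^4/B\le b\kappa^4/2.$$

With probability at least $1-b$, the members of $J$ therefore have distinct positions and $\|y'H\|_\infty\le\kappa$.

On this event, the entries of $\psi_b(yH)$ and $\psi_b(y)H$ differ by at most $\kappa$. Both vanish outside the positions of the at most $4\rho^2/b^2$ coordinates with $|y_k|>b/2$. This gives the first claim. The second holds because $\psi_b(y)$ is supported in $J$. ∎

### Proof of Theorem 2

**Step 1: The decoder.** For $i\ge0$, set

$$b_i=c\,\delta\,4^{-i},\qquad\tau_i=b_i^4,\qquad\rho_i=\tau_{i+1}^{-r/2}.$$

Let $B_i$ be the least power of two that is at least $(2\rho_i/b_i^4)^{30}$. There is an absolute constant $K$, valid for all $c\le1$, such that

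$$6B_i^{3/2}\rho_ib_i^{-3}\le b_i^{-Kr}.$$

Fix $c=1/(32(K+1))$.

Put $S_0=0$ and $R_0=\Pi$. For $i\ge1$, take $\Pi=S_i+R_i$ from Theorem 1 with $\eta=b_i^{Kr+1}$. Lemma 3 gives a net $\mathcal N_i$ of accuracy $b_i^2\sqrt{m/B_i}$ for

$$\{R_iZ:Z\in\mathbb R^{m\times B_i},\ \|Z\|_F\le\sqrt m\,\rho_i/b_i\}.$$

We have $\log|\mathcal N_0|\le b_0^{-Kr}n$ and $\log|\mathcal N_i|\le8b_im$ for $i\ge1$. Moreover, $\mathcal N_i=\{0\}$ for all large $i$.

Let $Q_i\in\{0,1\}^{B_{i+1}\times B_i}$ sum consecutive blocks of $B_{i+1}/B_i$ coordinates. Given a choice of $\hat Z_i\in\mathcal N_i$ for each $i$, start from $\hat T_i=0$ for large $i$ and compute downward:

$$\hat T_i=\psi_{b_i}(\hat T_{i+1}Q_i+\hat Z_i),\qquad v_e=\|(\hat T_0)_e\|_\infty.$$

Let $\mathcal N$ be the set of all outputs $v$. Summing the bounds on $\log|\mathcal N_i|$ gives the claimed size.

**Step 2: Sorting by magnitude.** Fix $Y$. Let $Y^{(0)}$ keep its entries of magnitude above $\tau_1$. For $i\ge1$, let $Y^{(i)}$ keep those of magnitude in $(\tau_{i+1},\tau_i]$. Only finitely many of these matrices are nonzero. Every row of $Y^{(\le i)}=\sum_{j\le i}Y^{(j)}$ has Euclidean norm at most $\rho_i$.

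Call an edge $e$ *regular* if, for all $i$,

$$\|(S_i)_e\|_1\le\frac1{4b_i^3},\qquad\|(\Pi Y^{(i)})_e\|_2\le\frac{\rho_i}{b_i},\qquad\|((I-\Pi)Y^{(\le i)})_e\|_2\le\frac{\rho_i}{b_i}.$$

By Markov's inequality, the first condition fails at level $i$ on at most

$$32\,m\,b_i^3(Kr+1)\log(1/b_i)\le b_im$$

edges. Orthogonal projections do not increase the Frobenius norm, so the other two conditions fail on at most $2b_i^2m\le b_im$ edges.

Define

$$Z_i=R_iY^{(i)},\qquad W_i=\sum_{j\ge i}\Pi Y^{(j)},\qquad T_i=\psi_{b_i}(T_{i+1}+Z_i),$$

with $T_i=0$ for large $i$. Note that $W_0=\Pi Y=Y$. We claim that every regular edge satisfies

$$\|(T_i-W_i)_e\|_\infty\le2b_i.\tag{5}$$

This holds for large $i$. Suppose it holds for $i+1$. Since

$$T_{i+1}+Z_i-W_i=(T_{i+1}-W_{i+1})-S_iY^{(i)},$$

row $e$ of the left side has entries of magnitude at most $b_i/2+b_i/4$. Thresholding changes each entry by at most $b_i$, which proves (5).

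The same estimate gives $|T_i|\le(|W_i|-b_i/4)_+$ entrywise in row $e$. Also,

$$W_{i+1}=(Y-Y^{(\le i)})+(I-\Pi)Y^{(\le i)},$$

and the first term has entries of magnitude at most $\tau_{i+1}\le b_{i+1}/4$. Hence $\|(T_{i+1})_e\|_2\le\rho_i/b_i$. Using $Z_i=\Pi Y^{(i)}-S_iY^{(i)}$, we obtain

$$\|(T_{i+1}+Z_i)_e\|_2\le\frac{2\rho_i}{b_i}+\frac{\rho_i}{4b_i^3}\le\frac{\rho_i}{b_i^3}.\tag{6}$$

**Step 3: Hashing.** Give each column $k$ of $Y$ an independent random sign and an independent uniform number $U_k\in[0,1)$. Let $H_i$ send this column, with its sign, to position $\lfloor B_iU_k\rfloor$. Each $H_i$ is a hash matrix, and $H_{i+1}Q_i=H_i$.

Since $\mathbb E\|Y^{(i)}H_i\|_F^2\le m\rho_i^2$, the bounds

$$\|Y^{(i)}H_i\|_F\le\sqrt m\,\rho_i/b_i\tag{7}$$

hold for all $i$ with probability at least $1-\sum_ib_i^2>1/2$.

By (6), Lemma 4 applies to $(T_{i+1}+Z_i)_e$ for each regular $e$, with failure probability at most $b_i$. By Markov's inequality, we can fix an outcome in which (7) holds and at most $2m\sum_ib_i$ regular edges fail at any level.

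By (7), some $\hat Z_i\in\mathcal N_i$ is within $b_i^2\sqrt{m/B_i}$ of $Z_iH_i$. Consequently, $\|(\hat Z_i-Z_iH_i)_e\|_1\le b_i$ for all but $b_i^2m$ edges.

Altogether we have excluded at most $5m\sum_ib_i\le\delta m$ edges. Let $e$ be any other edge. Both $\psi_{b_i}$ and multiplication by $Q_i$ are 1-Lipschitz in ℓ₁, so

$$\|(\hat T_i-T_iH_i)_e\|_1\le\|(\hat T_{i+1}-T_{i+1}H_{i+1})_e\|_1+2b_i.$$

The left side vanishes for large $i$, so it is at most $3b_0$ for $i=0$. Lemma 4 also gives $\|(T_0H_0)_e\|_\infty=\|(T_0)_e\|_\infty$. Together with (5), this yields

$$\big|v_e-\|Y_e\|_\infty\big|\le5b_0\le\delta.\qquad∎$$

### Proof of Lemma 5

Put $a_k=|y_k|^q/t^q$. The first probability equals $\prod_k\Pr(\xi_k\ge a_k)=e^{-\sum_ka_k}$. The second is at most

$$\sum_k\mathbb E\min(1,a_k^2/\xi_k^2)\le\sum_k\int_0^\infty\min(1,a_k^2/x^2)\,dx=2\sum_ka_k.\qquad∎$$

### Proof of Theorem 3

Fix $u\in\mathcal K$, represented as in (2). We describe $u$, up to ℓ₁ error $2\beta m$, by data with few possible values.

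**Step 1: Random scaling.** Let $\zeta_j$ be independent positive stable variables with $\mathbb Ee^{-x\zeta_j}=e^{-x^{s/q}}$. When $s=q$, this means $\zeta_j=1$. Multiply column $k$ of $DA^j$ by $(\zeta_j/\xi_{jk})^{1/q}$, where the $\xi_{jk}$ are independent standard exponentials. Concatenate all these columns into a matrix $Y$, which again has the form $DA$.

Apply Lemma 5 conditionally on the $\zeta_j$ and then average, using $\min(1,2x)\le3(1-e^{-x})$. This gives

$$\Pr(\|Y_e\|_\infty\le t)=e^{-u_e/t^s},\qquad\Pr(\|Y_e\|_{2q}>t)\le3u_e/t^s.\tag{8}$$

Put $\Lambda=1/\beta$. Then $\mathbb E\min(\|Y_e\|_\infty,\Lambda)=\Phi(u_e)$, where

$$\Phi(x)=\int_0^\Lambda\big(1-e^{-x/t^s}\big)\,dt.$$

The function $\Phi$ is continuous and increasing. Restricting the integral for $\Phi'$ to $\Lambda/2\le t^s\le\Lambda$ shows that

$$\Phi'(x)\ge\frac{\beta}{15s}\qquad(0<x\le\Lambda).\tag{9}$$

**Step 2: Describing $\min(u,\Lambda)$.** Set $\rho=\beta^{-12}$, $\delta=\beta^{16}$ and $N=\lceil\beta^{-10}\rceil$. For every subgraph of $\mathcal G$, fix in advance a set from Theorem 2 with $r=2q$.

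Given $Y$, omit the edges with $\|Y_e\|_{2q}>\rho$. By (8), their expected number is at most $3m/\rho$. Apply Theorem 2 to $Y/\rho$ on the remaining subgraph. Multiply its output by $\rho$ and extend it by zero to a vector $v\in\mathbb R^m$.

Repeat this for $N$ independent copies of $Y$, and let $\hat\Phi_e$ be the average of the values $\min(v_e,\Lambda)$. For sufficiently small $c_0$,

$$\mathbb E\sum_e|\hat\Phi_e-\Phi(u_e)|\le m\Big(\frac\Lambda{\sqrt N}+\rho\delta+\Lambda\delta+\frac{3\Lambda}\rho\Big)\le3\beta^4m.$$

The expected total number of omissions is at most $6\beta^2m$. By Markov's inequality, some outcome has error at most $9\beta^4m$ and at most $18\beta^2m$ omissions.

For this outcome, put $\hat u_e=\Phi^{-1}(\min(\hat\Phi_e,\Phi(\Lambda)))$. By (9),

$$\|\hat u-\min(u,\Lambda)\|_1\le135\,s\beta^3m\le\beta m.$$

The vector $\hat u$ is determined by the list of omissions and the $N$ outputs of Theorem 2. The logarithm of the number of possibilities is at most

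$$C\beta^2\log(1/\beta)\,m+N\big(\delta^{-2Cq}n+\delta m\big).\tag{10}$$

**Step 3: Describing the excess.** The vector $(u-\Lambda)_+$ has at most $\beta m$ nonzero entries. Rounding them down to integers costs at most $\beta m$ in ℓ₁.

The rounded vector is determined by its support and its set of positive partial sums. Both are subsets of $\{1,\dots,m\}$ of size at most $\beta m$. This adds $C\beta\log(1/\beta)\,m$ to (10). For sufficiently small $c_0$ and sufficiently large $C_0$, the total is at most $m/100$. ∎

### Proof of Theorem 4

Put $\beta_*=c\varepsilon/q$, where $c\le c_0$ is small. If the current graph has $m_k$ edges, let

$$\beta_k=(n/m_k)^{1/(C_0q)}.$$

While $\beta_k\le\beta_*$, apply Theorem 3 and Lemma 2 to the current weights. This gives $m_{k+1}\le7m_k/8$, with relative error at most $64\beta_k$.

The numbers $\beta_k$ grow geometrically. Summing over the steps performed,

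$$\sum_k\beta_k\le\frac{\beta_*}{1-(7/8)^{1/(C_0q)}}\le8C_0q\beta_*=8C_0c\,\varepsilon.$$

For small $c$, the products $\prod_k(1\pm64\beta_k)$ lie in $[1-\varepsilon,1+\varepsilon]$. The final graph has at most $\beta_*^{-C_0q}n\le(q/\varepsilon)^{Cq}n$ edges.

Now let $s=1$. The claim for $r=1$ follows by applying the reduction to each column separately. For $1<r<q$, let $\zeta_k$ be independent with Laplace transform $e^{-x^{r/q}}$. Then $\sum_k\zeta_k|y_k|^q$ has the law of $\|y\|_r^q\zeta_1$, and hence

$$\mathbb E\big\|(\zeta_k^{1/q}y_k)_k\big\|_q=\|y\|_r\,\mathbb E\zeta_1^{1/q}.$$

The last moment is finite because $1/q<r/q$. Apply the reduction to $A$ with its columns scaled in this way, and take expectations. ∎

### Proof of Theorem 5

Let the reduction have $m'$ edges, and put $M=\binom n2$. Testing on the indicator of one vertex shows that every weighted degree is at least $(1-\varepsilon)(n-1)$.

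Put $d=4m'/n\ge2$ and $\delta=d^{-1/q}$, so that $\delta=1$ when $q=\infty$. Call a vertex *light* if it has at most $d$ neighbors in the reduced graph. At least half of the vertices are light. The reduced edges with a light endpoint therefore have total weight at least $M/4$.

Let $N(i)$ be the reduced neighborhood of $i$ if $i$ is light, and the empty set otherwise. Define $A^\pm\in\mathbb R^{n\times n}$ by

$$\alpha_i^\pm=\mathbf 1_i\mp\delta\,\mathbf 1_{N(i)}.$$

The distance between rows $i$ and $j$ is the ℓ_q norm of

$$\big(1\pm\delta\,[i\in N(j)],\ \ 1\pm\delta\,[j\in N(i)],\ \ z_{ij}\big),$$

where brackets denote indicators and $z_{ij}\le2^{1/q}$ does not depend on the sign. All these distances are at most $6$.

The two signs give the same distance unless $(i,j)$ is a reduced edge with a light endpoint. On such an edge, the distance for $A^+$ exceeds that for $A^-$ by at most $4\delta$, and by at least

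$$\|(1+\delta,1,z_{ij})\|_q-\|(1,1,z_{ij})\|_q\ge\delta/4.$$

For finite $q$, this inequality follows from convexity, since the derivative in the first coordinate at $1$ is $(2+z_{ij}^q)^{-(q-1)/q}\ge1/4$. For $q=\infty$ it is immediate. Thus

$$\delta M/16\le\Omega'_q(A^+)-\Omega'_q(A^-)\le4\delta m'+12\varepsilon M.$$

Either $m'\ge M/128$ or $\delta\le384\varepsilon$. The second case is impossible for $q=\infty$, and for finite $q$ it gives $d\ge(400\varepsilon)^{-q}$. ∎

### Proof of Lemma 6

We consider only vertices of degree at least $\Delta$. A *configuration* assigns to each of them an integer vector $z_i$ with at most $\eta^{-4q}$ nonzero entries, each of magnitude at most $\eta^{-2}$. Define

$$I_{ij}(z)=[\,\|z_i-z_j\|_\infty>1/\eta\,],\qquad V(z)=\sum_{i:z_i\ne0}d_i.$$

After renaming coordinates, we may assume that a configuration uses only the first $n\eta^{-4q}$ of them. There are then at most $\exp(k\eta^{-C'q}\log n)$ configurations with $k$ nonzero vectors, for an absolute constant $C'$. Each has $V(z)\ge k\Delta$ and at most $V(z)$ nonzero indicators. For large $C$, Hoeffding's inequality and a union bound show that, with probability at least $1-n^{-10}$,

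$$\Big|\sum_{\mathcal E_0}\sigma_{ij}I_{ij}(z)\Big|\le\eta^2V(z)\quad\text{for all configurations }z.\tag{11}$$

Take arbitrary vectors $y_i$, and put $\rho_i=\|y_i\|_{2q}$. For $t\ge\eta\rho_i$, let $z_i(t)$ be $y_i/(\eta t)$ rounded toward zero. For smaller $t>0$, let $z_i(t)=0$. Then $z(t)$ is a configuration, and $z_i(t)=0$ for $t>\rho_i/\eta$.

For $t\ge\eta\max(\rho_i,\rho_j)$, rounding changes $\|y_i-y_j\|_\infty$ by at most $2\eta t$. Consequently,

$$\Big|\int_0^\infty I_{ij}(z(t))\,dt-\|y_i-y_j\|_\infty\Big|\le9\eta\max(\rho_i,\rho_j).$$

Integrating (11) over $t$ now gives

$$\Big|\sum_{\mathcal E_0}\sigma_{ij}\|y_i-y_j\|_\infty\Big|\le10\eta\sum_id_i\|y_i\|_{2q}.$$

Substitute $y_i=\hat\alpha_i$, using the same exponentials for all $i$, and take expectations. For $q\ge2$, Lemma 5 gives $\mathbb E\|\hat y\|_{2q}\le3\|y\|_q$ and $\mathbb E\|\hat y\|_\infty=\Gamma(1-1/q)\|y\|_q$, where $\Gamma(1-1/q)\ge1$. ∎

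### Proof of Theorem 6

We use two published results for unweighted multigraphs with $n^{O(1)}$ edges.

1. In nearly linear time and with high probability, the vertices can be partitioned so that at most half of the edges join different parts, and each part induces a graph of conductance $\Omega(\log^{-3}n)$ (Saranurak and Wang 2019).
2. In a graph of conductance $\varphi$, every semimetric $\varrho$ admits a vertex $z$ with $\sum_id_i\varrho(i,z)\le O(\varphi^{-1}\log n)\sum_{(i,j)\in\mathcal E}\varrho(i,j)$. This follows by averaging from the dual form of the product-demand flow theorem of Leighton and Rao (1999).

Expand the weights in binary, and put all edge copies of weight $2^j$ in class $j$. Let $\eta=c\varepsilon/\log^6n$, and take $\Delta$ from Lemma 6. Process the classes in increasing order. While class $j$ has more than $4n\Delta$ edges, perform the following round.

Partition class $j$ by result 1. Within each part, take the set $\mathcal E_0$ of Lemma 6. Independently delete each of its edges with probability $1/2$, and otherwise move it to class $j+1$.

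Each round removes at least a quarter of class $j$, so each class needs $O(\log n)$ rounds. Apply Lemma 6 in each part, after translating the vertex given by result 2 to the origin. With high probability, the round changes $\Omega_q$ by a factor $1\pm O(\eta\log^4n)$, for all $p$ and $A$.

Taking $A$ to be the identity matrix shows that the total weight obeys the same bound. Inductively, it remains $n^{O(1)}$. There are therefore $O(\log n)$ classes and $O(\log^2n)$ rounds.

For small $c$, the accumulated error is at most $\varepsilon$. The output has $O(n\Delta\log n)=(\log n/\varepsilon)^{O(q)}n$ edges, and each round takes nearly linear time. ∎
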